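# The Price of Positive Weights in Learning to Debias Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many debiasing methods for recommendation, AutoDebias among them, give each user–item pair a positive weight and a label inside the rating range, and then fit a recommender. We determine how accurate this strategy can be for matrix factorization with squared loss. The preference matrix is well conditioned and has a fixed, known rank $k$. The log carries a known conformity, exposure or position bias, and all pairs are comparably informative. There are $U$ users, $I\le U$ items and effectively $d\gtrsim\log^2U$ records per user. Excess risk $O(1/d)$ is attainable if labels may leave the range.

We prove that positivity squares the number of records needed. Every meta model with $e^{O(U)}$ configurations has worst-case excess risk $\Omega(d^{-1/2})$, even with unlimited uniform data. Conversely, one randomized configuration attains $O(d^{-1/2})$ with no uniform data. It deliberately mispredicts a few users and items, and such a sacrifice is necessary: given the true item embeddings, the same meta models have constant worst-case error. When $U\gg kI$, we also obtain nearly matching bounds on the trade-off between accuracy and the size of the meta model.

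## 1 Introduction

A recommender learns from a log that distorts what users like. A common remedy is to reweight the logged records and impute labels for the missing ones. AutoDebias [1] turns this remedy into a general method. A meta model proposes a set $\Phi$ of configurations of weights and pseudo-labels, and a small uniform sample selects among them. If $\Phi$ contains an unbiased configuration, Lemma 3 of [1] bounds the excess risk by two square-root terms, one for the log and one for the uniform sample. For matrix factorization with $d$ records per user, the first is roughly $d^{-1/2}$.

Two improvements look plausible:

- **A faster rate.** Well-specified least squares usually converges at rate $1/d$.
- **A richer meta model.** The meta model of [1] is log-linear, and its authors suggest trying more expressive ones.

We show how far either can go. The obstacle is that AutoDebias produces its weights with an exponential and its labels with a bounded activation. Under conformity, exposure and position bias, such a configuration responds too weakly to changes in preference. This suggests that the method is inconsistent, but it need not be: the rank constraint can amplify the signal. We find the cost of that amplification.

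For squared loss, fixed rank and the model of Section 2, our contributions are:

- **A lower bound for all finite meta models.** On a suitable random instance, every fit satisfies
$$\text{error}\times(1+d\times\text{error of the item embeddings})\ \ge\ c\,|\Phi|^{-8/U}.$$
The weights may have arbitrary magnitudes, and the configuration may be chosen by an oracle (Theorem 1).
- **A matching construction.** One randomized configuration attains $O(d^{-1/2})$ when $d\gtrsim\log^2U$ (Theorem 2).
- **The value of capacity.** When $U\gg kI$, the best error is about $|\Phi|^{-1/(kU)}d^{-1/2}$ until it nears $1/d$. Reaching $1/d$ requires $\log|\Phi|$ nearly as large as for a list of all possible answers (Corollary 1).

## 2 Preliminary

### 2.1 Task Formulation

There are $U\ge I$ users and items. The true rating $r_{ui}\in\{-1,1\}$ has mean $M_{ui}$. The matrix $M$ belongs to
$$\mathcal M(\kappa)=\{M\in[-1,1]^{U\times I}:\ \operatorname{rank}M=k,\ \sigma_k(M)\ge\kappa\sqrt{UI}\}.$$
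Under squared loss and uniform test pairs, the excess risk of a prediction matrix $f$ is
$$\mathcal E(f)=\|f-M\|_F^2/(UI).$$

The log holds one *record* $o_{ui}$ per pair, from a finite alphabet that may include "missing". Records are independent given $M$, and each is produced from $r_{ui}$ by a known mechanism. Its law is therefore affine in $\mu=M_{ui}$:
$$P_{ui}(o\mid\mu)=\pi_{ui}(o)\,\bigl(1+\mu\,s_{ui}(o)\bigr),\qquad |s_{ui}|\le1,\qquad \sum_o\pi_{ui}(o)s_{ui}(o)=0 .$$
The *information* in a record is $J_{ui}=\sum_o\pi_{ui}(o)s_{ui}(o)^2\le1$. Our lower bound assumes $J_{ui}\le p$ for all pairs, and our upper bound assumes $J_{ui}\ge p$. In both cases we set $d=pI$.

### 2.2 Irreversible Biases

Call the mechanism **$\tau$-irreversible**, for $\tau\in(0,1)$, if $s_{ui}(o)\ge-\tau$ for all pairs and records. This says that no record is conclusive evidence of a dislike. Standard models of three of the four biases in [1] have this property.

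**Conformity bias.** A pair is rated with probability $q$. The user reports her own rating with probability $\alpha\in(0,1)$, and otherwise a draw from a public opinion of mean $b\in(-1,1)$. Then $s(\pm1)=\pm\alpha/(1\pm(1-\alpha)b)$ and $s(\text{missing})=0$.

**Exposure bias.** A liked item is clicked with probability $q<1$, and nothing else is logged. Then $s(\text{click})=1$ and $s(\text{missing})=-q/(2-q)$.

**Position bias.** This is the previous model with $q$ determined by a display position fixed in advance.

In each case $J_{ui}$ has order $q$, so $d$ measures the number of logged interactions per user. Pure selection bias is not irreversible, since a logged dislike is a true dislike. Our lower bound does not apply to it.

Throughout, $c$, $C$ and the constants in $\lesssim$ depend only on $k,\tau,\kappa$, unless a subscript shows otherwise.

## 3 Positive Debiasing Configurations

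### 3.1 The Debiased Empirical Risk

A **configuration** $\phi$ specifies a weight $w_{ui}(o)>0$ and a label $m_{ui}(o)\in[-1,1]$ for every pair and every possible record. It also specifies a weight decay $\lambda_u\ge0$ for every user. The base learner seeks $f=XV^\top$, with rows $x_u,v_i\in\mathbb R^k$, to minimize
$$\sum_{u,i}w_{ui}(o_{ui})\bigl(\langle x_u,v_i\rangle-m_{ui}(o_{ui})\bigr)^2+\sum_u\lambda_u|x_u|^2. \tag{1}$$

A **fit** of $\phi$ is any $f=XV^\top$ in which $X$ minimizes (1) given $V$. The matrix $V$ may be obtained in any way. Fits thus include all stationary points, under any regularizer on the items.

Let $\Pi$ be the projection onto the column space of $V$. The error of the item embeddings is
$$\mathcal E_{\rm item}(f)=\|M-M\Pi\|_F^2/(UI)\ \le\ \mathcal E(f).$$

A **meta model** is a finite set $\Phi$ of configurations. It may be random and may depend on the mechanism, but not on $M$ or the log. The selection of $\phi\in\Phi$ may depend on everything.

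### 3.2 Link to Related Work

**AutoDebias.** The objective of [1] has up to two terms per pair, one for the logged rating and one for the pseudo-label. With squared loss, exponential weights and a tanh activation, they merge into one term of (1). The same holds for any network that computes these quantities from fixed features and the pair's own record. The normalization by the size of the log in [1] multiplies $|\Phi|$ by at most $UI+1$, which changes only our constants.

**Negative weighting.** Weighted matrix factorization with fixed confidence weights [2] is a single configuration.

**Signed corrections.** Define $z_{ui}(o)=s_{ui}(o)/J_{ui}$ and $Z_{ui}=z_{ui}(o_{ui})$. If $J_{ui}\ge p$, then
$$\mathbb E Z_{ui}=M_{ui},\qquad \mathbb EZ_{ui}^2\le2/p,\qquad |Z_{ui}|\le1/p. \tag{2}$$
We use the following bound, which comes from [3, Section 3] by symmetrization. Let an $n\times n'$ matrix $E$, with $n\ge n'$, have independent centered entries of variance at most $v$ and magnitude at most $b$. Then
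$$\mathbb E\|E\|\lesssim\sqrt{vn}+b\sqrt{\log 2n}. \tag{3}$$

The best rank-$k$ approximation $[Z]_k$ satisfies $\|[Z]_k-M\|_F^2\le8k\|Z-M\|^2$. Hence $\mathbb E\,\mathcal E([Z]_k)\lesssim1/d$ when $pU\ge\log U$. This is the familiar unbiased-loss correction [4, 5, 6]. It is not a configuration, because its labels leave $[-1,1]$. Written with labels $\pm1$, it needs negative weights.

## 4 The Anchor Construction

Rescaling rows and columns preserves rank. We use this to simulate out-of-range labels on a few rows and columns, at the cost of mispredicting them.

Fix $\xi\in(0,1]$ and put $\epsilon=\xi/\sqrt d$. Choose $n_U=\lceil\epsilon U\rceil$ *anchor users* and $n_I=\lceil\epsilon I\rceil$ *anchor items* uniformly at random. Index matrix blocks by $0$ for anchors and $1$ for the rest. We call block $00$ the *corner*, blocks $10$ and $01$ the *arms*, and block $11$ the *main block*.

Given offset matrices $\Omega_{10},\Omega_{01}$, let $Z'$ equal $Z$ on the corner, $Z+\Omega$ on the arms and $0$ on the main block. The basic case is $\xi=1$ and $\Omega=0$. Let $j=j(u,i)\in\{0,1,2\}$ count the anchors among $u$ and $i$. For a large $\Lambda$ and $\gamma=\Lambda^{-2}$, set
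$$w_{ui}=(\Lambda/\gamma^2)^j,\qquad m_{ui}=\gamma^jZ'_{ui},\qquad\lambda_u=0. \tag{4}$$
The labels lie in $[-1,1]$ once $\Lambda$ is large. The substitution $f_{ui}=\gamma^jF_{ui}$ preserves rank and turns (1) into
$$\sum_{u,i}\Lambda^j(F_{ui}-Z'_{ui})^2. \tag{5}$$

**Lemma 1. Limit of the anchor fit.** *Suppose $\sigma_k(Z_{00})>\sigma_{k+1}(Z_{00})$, and let $W$ be the pseudoinverse of $[Z_{00}]_k$. As $\Lambda\to\infty$, the global minimizers $f$ converge to $Z'_{10}WZ'_{01}$ on the main block and to $0$ elsewhere.*

*Proof.* Let $\Pi_U$ and $\Pi_I$ project onto the column and row spaces of $[Z_{00}]_k$. Let $F^*$ be the rank-$k$ matrix with corner $[Z_{00}]_k$, arms $Z'_{10}\Pi_I$ and $\Pi_UZ'_{01}$, and main block $Z'_{10}WZ'_{01}$.

Compare a minimizer $F$ of (5) with $F^*$. Its squared error on the corner exceeds that of $F^*$ by $O(1/\Lambda)$, so $F_{00}\to[Z_{00}]_k$. Since $F^*$ is optimal on the corner, the squared error of $F$ on the arms also exceeds that of $F^*$ by at most $O(1/\Lambda)$.

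Eventually $F_{00}$ has rank $k$. Then the arms of $F$ lie in the row and column spaces of $F_{00}$, and $F_{11}=F_{10}F_{00}^+F_{01}$. The arms are bounded, and uniqueness of orthogonal projection identifies their limit points with the arms of $F^*$. Thus $F\to F^*$, while $\gamma\to0$. ∎

For conformity bias with the same parameters at all pairs, the basic case needs only the user × item × rating weights of [1]. Give every pair the label $0$ with weight $(\Lambda/\gamma^2)^j$, and give each logged rating $r$ the weight $(\Lambda/\gamma)^j|z(r)|$. Up to a constant, this adds to (5) nonnegative terms that stay bounded at $F^*$, so the proof is unchanged.

## 5 Theoretical Analysis

We answer two questions. (1) How accurate can any meta model be? (2) Does the anchor construction reach this limit?

**Addressing question (1).** Put $h=(1-\tau)/20$. The *hard instance* is $M=AB^\top$. The rows $a_u$ of $A$ are independent and uniform on $[4h,6h]^k$. The rows $b_i$ of $B$ are fixed standard basis vectors, each used at least $\lfloor I/k\rfloor$ times. Let $\kappa_0=h/\sqrt{12k}$.

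**Theorem 1. Lower bound for every meta model.** *Let $U\ge I\ge k$ and $U\ge8k^2$. Suppose the mechanism is $\tau$-irreversible with $J_{ui}\le p$, and let $\Phi$ be a meta model. With probability at least $1-Ce^{-cU}$, the hard instance lies in $\mathcal M(\kappa_0)$ and every fit $f$ of every $\phi\in\Phi$ satisfies*
$$\mathcal E(f)\bigl(1+d\,\mathcal E_{\rm item}(f)\bigr)\ \ge\ c\,|\Phi|^{-8/U}. \tag{6}$$
*If $\beta\in(0,1/4]$ and $U\ge2kI/\beta$, the right side may be replaced by*
$$c_\beta\,|\Phi|^{-2/((1-3\beta)kU)}. \tag{7}$$

The source of the bound is a contraction. Let $R(o)=1-h$ if $s(o)>0$, and $R(o)=1+9h$ otherwise. For $\mu\in[h,9h]$,
$$\frac{R(o)\,|s(o)|}{1+\mu s(o)}\ \le\ \theta:=\max\Bigl\{\frac{1-h}{1+h},\ \frac{\tau(1+9h)}{1-9h\tau}\Bigr\}<1. \tag{8}$$
It follows that $\frac{d}{d\mu}\mathbb E_\mu[w(m-\mu)]\le-(1-\theta)\mathbb E_\mu w<0$ on this interval. A configuration is therefore unbiased for at most one matrix with entries in $[h,9h]$.

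This calculation does not prove the theorem. Arbitrary weights need not concentrate, and the item embeddings depend on the log. Lemmas 2–4 handle the first difficulty and Lemma 5 the second.

**Lemma 2. Ballot inequality.** *Let $T_i\in[0,\infty]$ be independent with $\Pr(T_i\le t)\le q_it$ for all $t>0$, and let $c_i\ge0$. For $\ell>0$,*
$$\Pr\Bigl(\exists t>0:\ \sum_ic_i\mathbf 1[T_i\le t]>\ell t\Bigr)\le\frac1\ell\sum_ic_iq_i .$$

*Proof.* Discard indices with $q_i=0$. By stochastic domination, take $T_i$ uniform on $[0,1/q_i]$. The function $\Pr(T_i\le t)/t$ is nonincreasing. So, as $t$ decreases, $\mathbf 1[T_i\le t]/t$ is a nonnegative submartingale with mean at most $q_i$. Apply Doob's maximal inequality to the weighted sum. ∎

Now fix one user and one configuration, and drop the index $u$. Fix a rank-$k$ matrix $\hat B$ with rows $\hat b_i=b_i+e_i$, and a matrix $\Gamma\succeq0$. Write $\Delta=\sum_i|e_i|^2$. For the user's records $o=(o_i)$, with $w_i=w_i(o_i)$ and $m_i=m_i(o_i)$, define
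$$H(o)=\sum_iw_i\hat b_i\hat b_i^\top+\lambda\Gamma\succ0,\qquad g(o,t)=\sum_iw_im_i\hat b_i-H(o)t .$$
The fitted user vector $\hat a(o)$ is the zero of $g(o,\cdot)$.

Split $[4h,6h]^k$ into congruent cubes whose diameter $\rho$ satisfies
$$h/4\le\rho\sqrt{1+p\Delta}\le h/2 .$$
Fix one cube $\mathcal C$, with center $a_0$. Let $G=\{i:|e_i|\le1/(6\sqrt k)\}$. For $a\in\mathcal C$, let $Q_a$ be the law of independent records with means
$$\mu_i(a)=\langle b_i,a_0\rangle+\mathbf 1[i\in G]\,\langle\hat b_i,a-a_0\rangle .$$
Under this surrogate law, the records depend on $a$ only through the learner's own embeddings. For $i\in G$ we have $|\hat b_i|\le2$ and $|\langle e_i,a\rangle|\le h$. Hence
$$\mu_i(a)\in[h,9h]\quad\text{and}\quad\langle\hat b_i,a+x\rangle\in[h,9h]\qquad(i\in G,\ a\in\mathcal C,\ |x|\le h). \tag{9}$$

**Lemma 3. Monotonicity on a large random set.** *Let $\eta=(1-\theta)/4$. There are jointly defined records $o(a)\sim Q_a$, for $a\in\mathcal C$, and a random set $\mathcal F\subseteq\mathcal C$ with two properties. First, $\Pr(a\in\mathcal F\mid o(a))\ge c$ for every $a$. Second, for all $a,a'\in\mathcal F$ and $|x|\le h$, with $\delta=a'-a$,*
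$$\bigl\langle g(o(a),a+x)-g(o(a'),a'+x),\ \delta\bigr\rangle\ \ge\ \frac\eta2\,\delta^\top\bigl(H(o(a))+H(o(a'))\bigr)\delta. \tag{10}$$

*Proof.* *Step 1: the coupling.* Treat the items independently. Declare an item *switching* with probability $\sum_o\pi(o)|s(o)|$.

- A non-switching item has one record, drawn proportionally to $\pi(1-|s|)$.
- A switching item draws $o^+$ proportionally to $\pi\max(s,0)$, draws $o^-$ proportionally to $\pi\max(-s,0)$, and draws a uniform threshold $\vartheta_i\in[-1,1]$. Its record at mean $\mu$ is $o^+$ if $\mu>\vartheta_i$, and $o^-$ otherwise.

The record at mean $\mu$ has law $\pi(1+\mu s)$. Evaluating at $\mu_i(a)$ defines $o(a)$.

Fix $a$. Set $T_i=|\mu_i(a)-\vartheta_i|$ for switching $i\in G$, and $T_i=\infty$ otherwise. Write $R_i=R(o_i(a))$. Given $o(a)$, the $T_i$ are independent, and (8) gives
$$\Pr(T_i\le t\mid o(a))\le\frac{t\,|s(o_i)|}{1+\mu_i(a)s(o_i)}\le\frac{\theta t}{R_i}. \tag{11}$$
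Put
$$y_i^+(\delta)=\max\{0,\,-\operatorname{sign}(s(o_i))\langle\hat b_i,\delta\rangle\}.$$
If record $i$ changes between $a$ and $a+\delta$, then $T_i\le y_i^+(\delta)=|\langle\hat b_i,\delta\rangle|$.

Write $H=H(o(a))$, $\|\delta\|_H^2=\delta^\top H\delta$ and $\|y\|_w^2=\sum_iw_iy_i^2$. Place $a$ in $\mathcal F$ if, for all $\delta\in\mathbb R^k$,
$$\sum_iw_iR_i\,y_i^+(\delta)\,\mathbf 1[T_i\le y_i^+(\delta)]\ \le\ (1-2\eta)\|y^+(\delta)\|_w^2+\frac\eta2\|\delta\|_H^2. \tag{12}$$

*Step 2: the probability of (12).* Condition on $o(a)$. Let $\chi=\eta/(6+6\sqrt k)$, and take a $\chi$-net of the unit sphere of $\|\cdot\|_H$ with at most $(3/\chi)^k$ points. For a net point $v$, put $\bar y_i=y_i^+(v)+\chi\|\hat b_i\|_{H^{-1}}$. Consider the event
$$\forall t>0:\qquad\sum_iw_iR_i\bar y_i\,\mathbf 1[T_i\le t\bar y_i]\le(1-2\eta)\,t\,\|\bar y\|_w^2. \tag{13}$$
By (11) and Lemma 2, it has probability at least $1-\theta/(1-2\eta)=(1-\theta)/(1+\theta)$. It is also increasing in the $T_i$. Increasing events of independent variables are positively correlated (Harris [7]). So (13) holds at all net points with probability at least $((1-\theta)/(1+\theta))^{(3/\chi)^k}$.

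Suppose it does. Write $\delta=t\delta_0$ with $\|\delta_0\|_H=1$, and pick $v$ within $\chi$ of $\delta_0$. Then $y_i^+(\delta)\le t\bar y_i$. Since $\sum_iw_i\|\hat b_i\|_{H^{-1}}^2\le k$,
$$\|\bar y\|_w\le\|y^+(\delta_0)\|_w+\chi(1+\sqrt k).$$
As $\|y^+(\delta_0)\|_w\le1$, this gives $\|\bar y\|_w^2\le\|y^+(\delta_0)\|_w^2+\eta/2$. Multiplying (13) by $t$ proves (12).

*Step 3: monotonicity.* Let primes denote quantities at $a'$, and put $y_i=\langle\hat b_i,\delta\rangle$. An unchanged record contributes $w_iy_i^2$ to the left side of (10). A changed record contributes
$$(w_i+w_i')y_i^2+w_i\bigl(m_i-\langle\hat b_i,a'+x\rangle\bigr)y_i-w_i'\bigl(m_i'-\langle\hat b_i,a+x\rangle\bigr)y_i .$$
For such a record, $s(o_i)y_i<0<s(o_i')y_i$. By (9) and $|m_i|,|m_i'|\le1$, the last two terms total at least $-(w_iR_i+w_i'R_i')|y_i|$. So the left side of (10) is at least
$$\Sigma-\sum_{\rm changed}(w_iR_i+w_i'R_i')|y_i|,$$
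where
$$\Sigma=\lambda\delta^\top\Gamma\delta+\sum_{\rm unchanged}w_iy_i^2+\sum_{\rm changed}(w_i+w_i')y_i^2 .$$

Let $\Sigma_1=\|y^+(\delta)\|_w^2+\|y'^{+}(-\delta)\|_{w'}^2$ and $\Sigma_2=\|\delta\|_H^2+\|\delta\|_{H'}^2$. An unchanged record appears in at most one term of $\Sigma_1$, so $\Sigma\ge\Sigma_1$. Also $\Sigma\ge\Sigma_2/2$. Hence $\Sigma\ge(1-2\eta)\Sigma_1+\eta\Sigma_2$. By (12) at $a$ and at $a'$, the subtracted sum is at most $(1-2\eta)\Sigma_1+\eta\Sigma_2/2$. This proves (10). ∎

**Lemma 4. One user is rarely fitted well.** *Let $(a,o)$ be the user's vector and records in the hard instance. For $\zeta>0$ and $\beta\in(0,1/4]$,*
$$\Pr\bigl(|\hat a(o)-a|^2(1+p\Delta)\le\zeta^2\bigr)\le C_\beta\,\zeta^{(1-\beta)k}, \tag{14}$$
$$\Pr\bigl(|g(o,a)|^2(1+p\Delta)\le\zeta^2(\operatorname{tr}H(o))^2\bigr)\le C_\beta\,\zeta^{(1-\beta)/2}. \tag{15}$$

*Proof.* We may assume $\zeta\le h$. Put $r=\zeta/\sqrt{1+p\Delta}$, so that $r\le h$ and $r/\rho\lesssim\zeta$. Condition on $a\in\mathcal C$.

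First suppose $o\sim Q_a$. For either event, let $S$ be the set of $a\in\mathcal F$ at which it holds for $o(a)$. By Lemma 3, its probability is at most $C\,\mathbb E\operatorname{vol}(S)/\operatorname{vol}(\mathcal C)$.

For (14), consider the map $a\mapsto\hat a(o(a))-a$ on $S$. If two points have the same image $x$, both values of $g$ in (10) vanish, so the points coincide. The map is thus injective. It is an isometry on each of finitely many pieces, and its image lies in a ball of radius $r$. Hence $\operatorname{vol}(S)\le(2r)^k$, and the probability is $O(\zeta^k)$.

For (15), take $a,a'\in S$ and $x=0$ in (10). This gives
$$\tfrac\eta2\,\delta^\top(H+H')\delta\le r\rho\,(\operatorname{tr}H+\operatorname{tr}H').$$
So $\langle v,\delta\rangle^2\le2kr\rho/\eta$, where $v$ is a top unit eigenvector of one of $H,H'$. Thus, in every pair of points of $S$, one lies in a slab of width $O(\sqrt{r\rho})$ determined by the other. By Fubini's theorem,
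$$\operatorname{vol}(S)^2\lesssim\operatorname{vol}(S)\sqrt{r/\rho}\,\operatorname{vol}(\mathcal C).$$
The probability is therefore $O(\zeta^{1/2})$.

Finally, return to the true law. The gap $\omega_i=\langle b_i,a\rangle-\mu_i(a)$ has magnitude at most $\rho|e_i|$ for $i\in G$, and at most $\rho\le6\sqrt k\rho|e_i|$ otherwise. Hence $p\sum_i\omega_i^2\le36kp\rho^2\Delta\le C$.

The likelihood ratio of record $i$ is $1+Y_i$, with $Y_i=\omega_is/(1+\mu_is)$. Under $Q_a$ we have $|Y_i|\le1$, $\mathbb EY_i=0$ and $\mathbb EY_i^2\le2p\omega_i^2$. By Taylor's theorem,
$$\mathbb E\prod_i(1+Y_i)^{1/\beta}\le\prod_i(1+C_\beta\,p\omega_i^2)\le C'_\beta .$$
Hölder's inequality bounds each true probability by a constant times the surrogate probability to the power $1-\beta$. Average over the cubes. ∎

**Lemma 5. Uniformity over embeddings.** *Let $\mathsf d_1,\dots,\mathsf d_U$ be independent, and let $\Psi\subseteq\mathbb R^n$ be semialgebraic, with $n\le\beta U$ and $\beta\le1/4$. Say that $\psi$ hits user $u$ if $\mathsf P_u(\mathsf d_u;\psi)\le0$, where $\mathsf P_u$ is a polynomial in $\psi$ of degree at most $D$. If each fixed $\psi\in\Psi$ hits each user with probability at most $q$, then*
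$$\Pr\bigl(\text{some }\psi\in\Psi\text{ hits at least }(1-\beta)U\text{ users}\bigr)\le C_{\beta,D}^{\,U}\,q^{(1-2\beta)U}.$$

*Proof.* Assume $0<q\le1$. Draw $N=\lceil1/q\rceil$ independent copies of each $\mathsf d_u$, and let a uniformly chosen copy be the real one.

Given real data in the event, fix a witness $\psi$. It hits at most $U$ of the other copies in expectation. So with probability at least $1/2$, it hits at most $3U$ copies in total.

Now condition on all the copies. By Warren's bound in the form of [8], $L\ge n$ polynomials of degree at most $D$ in $n$ variables have at most $(8eDL/n)^n$ sign patterns. There are thus at most $(8eDN/\beta)^{\beta U}$ hit patterns. A pattern with at most $3U$ hits contains at least $j=\lceil(1-\beta)U\rceil$ real copies with probability at most
$$(3U/N)^j/j!\le e^{3U}N^{-(1-\beta)U}.$$
A union bound over patterns, multiplied by $2$, proves the lemma. ∎

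*Proof of Theorem 1.* The entries of $A$ have variance $h^2/3$. By Hoeffding's inequality, $A^\top A\succeq(h^2U/6)\,\mathrm{Id}$ except with probability $Ce^{-cU}$. Assume this holds. Since $B^\top B\succeq(I/2k)\,\mathrm{Id}$, we have $M\in\mathcal M(\kappa_0)$.

*Change of coordinates.* Let $f=XV^\top$ be a fit, and let $\Xi$ denote the left side of (6). We may assume that $\mathcal E(f)$ is below a small constant, since otherwise there is nothing to prove. Put $\hat B=\Pi B$. From $M-M\Pi=A(B-\hat B)^\top$ we get
$$\Delta\le6I\,\mathcal E_{\rm item}(f)/h^2 .$$
Hence $\sigma_k(\hat B)^2\ge I/(8k)$, and $V=\hat BL$ for an invertible $L$.

The vectors $\hat a_u=Lx_u$ are the fitted user vectors for $\hat B$ and $\Gamma=(LL^\top)^{-1}$. Moreover $(\hat A-A)\hat B^\top=(f-M)\Pi$, so
$$\sum_u|\hat a_u-a_u|^2\le8kU\mathcal E(f).$$
At least $(1-\beta)U$ users therefore satisfy
$$|\hat a_u-a_u|^2\le8k\,\mathcal E(f)/\beta. \tag{16}$$

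*Proof of (7).* These users satisfy the event in (14) whenever $\zeta^2\ge C_\beta\Xi$. By Cramer's rule, that event is a polynomial inequality of degree at most $4k+2$ in $\psi=(\hat B,\Gamma)$. This parameter has at most $kI+k^2\le\beta U$ coordinates.

Fix $\zeta\le1$. By Lemmas 4 and 5, the probability that some $\phi$ and $\psi$ hit $(1-\beta)U$ users is at most
$$|\Phi|\,C_\beta^U\,\zeta^{(1-3\beta)kU}.$$
This is at most $e^{-U}$ for $\zeta=c_\beta|\Phi|^{-1/((1-3\beta)kU)}$. Outside this event, every fit has $C_\beta\Xi>\zeta^2$, which is (7).

*Proof of (6).* Now $\hat B$ may have too many coordinates, so we round most of them. Take $\beta=1/6$. Let $\mathcal J$ hold the $\lfloor I/(24k)\rfloor$ items with the largest $|e_i|$. Every other item has $|e_i|^2\le24k\Delta/I\lesssim\mathcal E(f)$.

Define $\tilde B$ to equal $\hat B$ on $\mathcal J$ and $B$ elsewhere, and mark the resulting quantities with tildes. Then $\tilde\Delta\le\Delta$, the matrix $\tilde B$ has rank $k$, and $\operatorname{tr}H\le4\operatorname{tr}\tilde H$. Since $|b_i|=1$,
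$$|\tilde g(o,a)-g(o,a)|\lesssim\sqrt{\mathcal E(f)}\sum_{i\notin\mathcal J}w_i\le\sqrt{\mathcal E(f)}\,\operatorname{tr}\tilde H .$$
Also $g(o,a)=H(\hat a-a)$. So the users in (16) satisfy the event in (15) for $(\tilde B,\Gamma)$ whenever $\zeta^2\ge C\Xi$.

For fixed $\mathcal J$, this event is a polynomial inequality of degree at most $6$ in at most $I/24+k^2\le U/6$ parameters. Apply Lemmas 4 and 5, with a union bound over $\Phi$ and the at most $2^U$ sets $\mathcal J$. For $\zeta\le1$, the failure probability is at most
$$|\Phi|\,C^U\zeta^{(1-3\beta)U/2}=|\Phi|\,C^U\zeta^{U/4}.$$
Take $\zeta=c|\Phi|^{-4/U}$. ∎

**Addressing question (2).** Inequality (6) says that accuracy must be paid for with distorted item embeddings. The anchors pay at the right rate.

**Theorem 2. Error of the anchor construction.** *Suppose $J_{ui}\ge p$, $U\ge\max(I,2)$, and $\xi\in(0,1]$ satisfies $\xi\sqrt d\ge C\log U$. There is a random meta model with $|\Phi|\le(C/\xi)^{k(U+I+2)}$, and with $|\Phi|=1$ if $\xi=1$, for which the following holds. For every $M\in\mathcal M(\kappa)$, with probability at least $0.9$, there is a $\phi\in\Phi$ all of whose global minimizers satisfy*
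$$\mathcal E(f)\le C\,\xi/\sqrt d .$$

*Proof.* Put $E=Z-M$, $n=\sqrt{n_Un_I}$ and $\nu=(\epsilon d)^{-1/2}$. The hypothesis makes $\nu$ small, and
$$pn_U\ge pn_I\ge\nu^{-2}\ge C\log U .$$
Each of the five probabilistic estimates below holds with probability $0.99$ for suitable constants.

*The corner.* Using the singular value decomposition, write $M=AB^\top$ with $B^\top B=I\cdot\mathrm{Id}$ and $\kappa^2U\,\mathrm{Id}\preceq A^\top A\preceq U\,\mathrm{Id}$. Since $|M_{ui}|\le1$, all rows of $A$ and $B$ have norm at most $1/\kappa$. By Chebyshev's inequality, the anchor submatrices $A_0$ and $B_0$ have all singular values of order $\sqrt{n_U}$ and $\sqrt{n_I}$ respectively. Thus $\sigma_k(M_{00})\gtrsim n$.

By (2) and (3), $\|E_{00}\|\lesssim\sqrt{n_U/p}\le\nu n$. So the gap condition of Lemma 1 holds, $\|[Z_{00}]_k-M_{00}\|\lesssim\nu n$, and $\|W\|\lesssim1/n$. For matrices of equal rank, Wedin's inequality [9] states that $\|Y^+-Y'^+\|\le3\|Y^+\|\|Y'^+\|\|Y-Y'\|$. Hence $\|W-M_{00}^+\|\lesssim\nu/n$.

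Since $B_0^\top M_{00}^+A_0=\mathrm{Id}$, the matrix $K=B_0^\top WA_0$ is within $O(\nu)$ of the identity. Put $\tilde M_{01}=A_0K^{-1}B_1^\top$. Then
$$M_{10}W\tilde M_{01}=M_{11},\qquad\|\tilde M_{01}-M_{01}\|_F\lesssim\nu\sqrt{n_UI}.$$

*The arms.* Define the ideal offsets
$$\Omega^*_{10}=-E_{10}\Pi_I,\qquad\Omega^*_{01}=\Pi_U(\tilde M_{01}-Z_{01}).$$
Both have rank at most $k$. Given the anchors, the arms are independent of the corner. So (2) gives $\mathbb E\|E_{10}\Pi_I\|_F^2\le2kU/p$ and $\mathbb E\|\Pi_UE_{01}\|_F^2\le2kI/p$. By Markov's inequality,
$$\|\Omega^*_{10}\|_F\le C\nu\sqrt{Un_I},\qquad\|\Omega^*_{01}\|_F\le C\nu\sqrt{n_UI}. \tag{17}$$

*The meta model.* The $n_1\times n_2$ matrices of rank at most $k$ in a Frobenius ball of radius $r$ about $0$ have a $\xi r$-net of size $(C/\xi)^{k(n_1+n_2+1)}$ [10, proof of Lemma 3.1]. For $\xi=1$, the single point $0$ is such a net. Take nets for the two balls in (17). Let $\Phi$ consist of the configurations (4) with offsets in these nets. Its size is as claimed, and it depends on neither $M$ nor the log.

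Choose the net points $\Omega^*_{10}+D_{10}$ and $\Omega^*_{01}+D_{01}$ nearest to the ideal offsets. Since $\Pi_IW=W=W\Pi_U$,
$$Z'_{10}WZ'_{01}=(M_{10}+D_{10})\,W\,(\tilde M_{01}+D_{01}).$$
Here $\|D_{10}\|_F\lesssim\xi\nu\sqrt{Un_I}$ and $\|D_{01}\|_F\lesssim\xi\nu\sqrt{n_UI}$. Also $\|M_{10}\|\le\sqrt{Un_I}$ and $\|\tilde M_{01}\|\lesssim\sqrt{n_UI}$. Expanding the product gives
$$\|Z'_{10}WZ'_{01}-M_{11}\|_F^2\lesssim\xi^2\nu^2UI=\epsilon\,UI .$$

The anchor rows and columns contain $O(\epsilon UI)$ pairs, so the limit in Lemma 1 has excess risk $O(\epsilon)$. There are finitely many logs, anchor sets and offsets. One finite $\Lambda$ therefore brings all the minimizers within $\sqrt\epsilon$ of their limits in every entry. ∎

**Corollary 1. What a meta model can achieve.** *Suppose the mechanism is $\tau$-irreversible, $p\le J_{ui}\le C_0p$, $d\ge C\log^2U$ and $\kappa\le\kappa_0$. Consider guarantees that hold with probability $0.9$ for every $M\in\mathcal M(\kappa)$, with $\phi$ chosen by an oracle. Constants may also depend on $C_0$ and $C_1$.*

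1. *Among meta models with $\log|\Phi|\le C_1U$, the best excess risk is $\Theta(d^{-1/2})$.*
2. *If $V$ is fixed to the true item embeddings, these meta models have excess risk $\Omega(1)$.*
3. *Excess risk $O(1/d)$ requires $\log|\Phi|\ge\frac U8(\log d-O(1))$. If $\beta\in(0,1/4]$ and $U\ge2kI/\beta$, it requires $\log|\Phi|\ge(1-3\beta)\frac{kU}2(\log d-O_\beta(1))$.*

*Proof.* Apply Theorem 1 with $C_0p$ in place of $p$. Averaging over the hard instance gives a fixed bad $M$. Use $\mathcal E_{\rm item}\le\mathcal E$ for parts 1 and 3, and $\mathcal E_{\rm item}=0$ for part 2. Theorem 2 with $\xi=1$ gives the upper bound in part 1. ∎

The threshold in part 3 is nearly the cost of enumeration. A net of all bounded rank-$k$ matrices at squared error $1/d$ has log-size about $\frac12k(U+I)\log d$.

The two theorems also nearly match between these extremes. Write $\log|\Phi|=kUt$ and let $U\ge2kI/\beta$. Theorem 1 gives
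$$\mathcal E\ge c_\beta\min\{e^{-2t'},\,e^{-t'}d^{-1/2}\},\qquad t'=t/(1-3\beta).$$
Theorem 2 gives $\mathcal E\lesssim e^{-t''}d^{-1/2}$ with $t''=tU/(U+I+2)$, down to error of order $(\log U)/d$. Both $t'/t$ and $t''/t$ tend to $1$ as $\beta\to0$.

Finally, suppose a configuration is computed by an arbitrary teacher from $n$ uniform ratings alone. Given the queried pairs and the teacher's randomness, there are at most $2^n$ possible configurations. Such a method needs $\Omega(U\log d)$ uniform ratings to reach $O(1/d)$ for large $d$. The signed correction needs none.

## 6 Related Work

**Debiasing with a small unbiased sample.** The closest work is [1], which proves upper bounds only. Hanneke and Kpotufe [11] and Mansour et al. [12] prove lower bounds for combining source and target data. In particular, [12] shows that a square-root penalty for selecting among mixtures of sources is unavoidable. Those bounds are information-theoretic. In our setting the bias is known and the problem admits a fast rate, so they cannot detect the gap proved here.

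**Noisy and positive-only labels.** Unbiased signed losses are due to Natarajan et al. [4]. Saito et al. [6] use one for implicit feedback, and Kiryo et al. [13] show that negative empirical risks can cause overfitting. Hsieh et al. [5] analyze positive-only matrix completion under a nuclear-norm constraint. They use out-of-range labels to estimate probabilities and positive weights to recover a thresholded matrix. We know of no earlier lower bound for all positive configurations. Liu and Tao [14] correct label noise with nonnegative weights computed from a separately estimated label posterior. Such weights depend on the whole log and fall outside Section 3.1.

**Techniques.** The formula in Lemma 1 is the classical skeleton completion [15]; see also [16]. What we add is a way to make a positively weighted objective compute it with amplified labels. Lemma 2 is a weighted form of Daniels' inequality [17]. Lemma 5 combines the Vapnik–Chervonenkis ghost sample with sign-pattern counting [8].

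## 7 Conclusion and Future Work

Under irreversible biases, positively weighted matrix factorization of fixed rank has optimal excess risk $\Theta(d^{-1/2})$ in the setting of Corollary 1. Neither more uniform data nor a meta model with $O(1)$ bits per user improves this order. Negative weights do, as do out-of-range labels. So does an output gain: train on the labels $pZ$ and divide the predictions by $p$. The lower bound thus concerns the risk analyzed in [1], and does not limit ranking quality.

Several questions remain. Our constants deteriorate rapidly with $k$ because of the net in Lemma 3, and the sharp dependence is open. We have not treated other losses, or base learners whose rank exceeds that of $M$. Continuous meta models are covered only after discretization.
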